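# A Short Proof of the Regret Bound for Learning-Aided Green Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—LAGO, proposed by Gao, Huang and Shao, assigns tasks to fog nodes using virtual queues and confidence-bound estimates. Its main guarantee is an $O(1/V+\sqrt{\log T/T})$ time-average regret under long-term energy budgets. We give a short proof from one drift inequality and one consequence of Hoeffding's lemma. The proof has no auxiliary policy and no splitting into good and bad events. It also gives the originally stated learning constants, which the original proof misses by a factor of four, whenever the bound $a_{\max}$ on tasks per slot is at least two. Two corrections to the original statement are necessary, as we show by examples. The drift constant must be repaired, and for $a_{\max}=1$ the learning constant must be enlarged.**

## I. Introduction

In a fog computing system, a device decides where to process each task while it is still learning the speeds of the available nodes. Gao, Huang and Shao [1] proposed the algorithm LAGO for this problem and bounded its regret and energy consumption. The analysis faces three difficulties. The *first* is that the queues and the estimates influence each other. The *second* is that each estimate rests on a random number of samples. The *third* is that several tasks can be sent to a node before its estimate is updated.

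Earlier analyses of such algorithms follow two lines. The proof in [1], and the one outlined in its extended version [2], follow Li, Liu and Ji [3], who build on Hsu *et al.* [4]. In [1] this takes equations (28)–(109), with an auxiliary policy, seven error quantities and three families of events. In the other line, Liu *et al.* [5], [6] treat related algorithms by applying Neely's drift method [7] to the *estimated* objective, which leaves two estimation errors.

We use the decomposition of [5], [6]. We then bound each error by a threshold plus its expected excess over that threshold, an idea taken from Bubeck and Liu [8], who build on [9]. Our contributions are as follows.

- **One inequality for both errors:** Lemma 2 controls both overestimation and underestimation. It is summed over all sample sizes, so random sample counts need no separate treatment. It needs no maximal inequality or peeling.
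- **The stated constants:** The statement in [1] has a factor $\gamma=1$ on its square-root terms. Its proof leads to $\gamma=4$ (see [1, (97)]), which is the value stated in [2]. Our basic argument gives $\gamma=\max\{1,3/a_{\max}\}$, and a refinement for $a_{\max}\le2$ gives $\gamma=\max\{1,2/a_{\max}\}$. The textbook clean-event argument [10] charges each task two confidence radii, which is too much for these constants when $a_{\max}$ is small.
- **Necessary corrections:** We show that $\gamma=1$ is false for $a_{\max}=1$, and that the regret bound is false with the drift constant printed in [1].

Sections II–IV recall the model, the problem and the algorithm. Section V states the theorems, Section VI gives the counterexamples, and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. Basic Model

There is a user node $0$ and there are fog nodes $1,\dots,N$, where $N\ge1$. In slot $t=0,1,\dots$ a set $\mathcal A(t)$ of at most $a\triangleq a_{\max}$ tasks arrives. Task $i$ has $L_i(t)\le l_{\max}$ bits and needs $W_i(t)\le w_{\max}$ cycles. It is assigned to a node $I_i(t)$ in the accessible set $\mathcal N(t)$, which contains $0$. Processing at node $n$ costs energy $\kappa_n(t)\le\kappa_{\max}$ per cycle. Sending to it costs $\eta_n(t)\le\eta_{\max}$ per bit, with $\eta_0(t)=0$.

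The tasks, the accessible set and the energy coefficients form the *state*, which is observed before the decision. States are i.i.d. over slots. In [1] this is stated for the tasks, and it is used for the whole state through the stationary policies in the proofs.

### B. Optimization Objectives

**Task Latency:** A task served by node $n$ receives a processing rate $F\ge1/\phi_{\max}$ and, if $n>0$, a transmission rate $R\ge1/\rho_{\max}$. The rates are revealed at the end of the slot. They are independent across tasks and of the states, with a law depending only on $n$. Equivalently, each node has its own independent i.i.d. sequence of rates, and its $j$th task receives the $j$th entry.

Let $\phi_n$ and $\rho_n$ be the unknown means of $1/F$ and $1/R$ at node $n$, with $\rho_0=0$. Given the state and the decisions, the expected latency in slot $t$ is
$$D(t)=\sum_{i\in\mathcal A(t)}\big(\phi_{I_i(t)}W_i(t)+\rho_{I_i(t)}L_i(t)\big).\tag{1}$$

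**Energy Consumption:** Assigning task $i$ to node $n$ uses energy $\kappa_n(t)W_i(t)$ at node $n$ and $\eta_n(t)L_i(t)$ at node $0$. Let $E_n(t)$ be the total used at node $n$ in slot $t$. The budgets $\boldsymbol b=(b_0,\dots,b_N)$ require
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[E_n(t)]\le b_n\quad\text{for all }n.\tag{2}$$

## III. Problem Formulation

A *stationary* policy $\pi$ (called S-only in [1]) applies a fixed rule to the current state and fresh randomness. We mark its decisions, latency and energy by a superscript $\pi$. Let $D^*$ be the infimum of $\mathbb E[D^\pi(0)]$ over stationary policies with $\mathbb E[E_n^\pi(0)]\le b_n$ for all $n$. The regret is
$$R(T)=\frac1T\sum_{t<T}\mathbb E[D(t)]-D^*.\tag{3}$$
This is expression (38) of [1], with the benchmark used in Appendix B of that paper. As there, latencies are not truncated at the deadline.

## IV. The LAGO Algorithm

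### A. Learning

Let $h_n(t)$ count the tasks assigned to node $n$ before slot $t$. Let $\bar\phi_n(t)$ and $\bar\rho_n(t)$ be their empirical means of $1/F$ and $1/R$. Put $c_0=0$ and $c_t=\sqrt{\frac32\log t}$ for $t\ge1$, and write $[x]^+=\max\{x,0\}$. The estimates are
$$\hat\phi_n(t)=\Big[\bar\phi_n(t)-\frac{\phi_{\max}c_t}{\sqrt{h_n(t)}}\Big]^+,\qquad \hat\rho_n(t)=\Big[\bar\rho_n(t)-\frac{\rho_{\max}c_t}{\sqrt{h_n(t)}}\Big]^+.\tag{4}$$
Both are $0$ when $h_n(t)=0$, and $\hat\rho_0(t)=0$ always.

### B. Control

Every node has a virtual queue, with $Q_n(0)=0$ and
$$Q_n(t+1)=[Q_n(t)-b_n]^++E_n(t).\tag{5}$$
Given $V>0$, LAGO sends task $i$ to a node $n\in\mathcal N(t)$ that minimizes the price
$$Q_n(t)\kappa_n(t)W_i(t)+Q_0(t)\eta_n(t)L_i(t)+V\big(\hat\phi_n(t)W_i(t)+\hat\rho_n(t)L_i(t)\big).\tag{6}$$

## V. Theoretical Analysis

Set $\theta_1=2aw_{\max}\phi_{\max}$, $\theta_2=2al_{\max}\rho_{\max}$ and
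$$B=\frac12\sum_{n=0}^Nb_n^2+\frac{a^2}2\Big(\max\{\kappa_{\max}w_{\max},\eta_{\max}l_{\max}\}^2+\kappa_{\max}^2w_{\max}^2\Big).\tag{7}$$
The formula for $B$ in [1] omits the squares on the energy terms and interchanges $l_{\max}$ with $w_{\max}$. It was repaired in [2], and (7) is no larger than the repaired constant.

### A. Energy Consumption Bound

Call $\boldsymbol b$ *feasible* if some policy satisfies (2). The following is proved in Appendix A.

**Theorem 1:** *If $\boldsymbol b$ is interior to the set of feasible budgets, then LAGO satisfies (2). Moreover, there is an $\epsilon>0$ such that, for every $T\ge1$,*
$$\frac1T\sum_{t<T}\sum_{n=0}^N\mathbb E[Q_n(t)]\le\frac{B+V(\theta_1+\theta_2)/2}{\epsilon}.\tag{8}$$

**Remark 1:** This contains [1, Theorem 1]. The change in $B$ is immaterial here, because $\epsilon$ may be decreased.

### B. Regret Bound

The main theorem is proved in Appendix B.

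**Theorem 2:** *Let $\gamma=1$ if $a\ge2$, and $\gamma=2$ if $a=1$. For all $V>0$ and $T\ge1$, LAGO satisfies*
$$R(T)\le\frac BV+\left(\frac3T+\gamma\sqrt{\frac{3a(N+1)\log T}{2T}}\right)\frac{\theta_1}2+\left(\frac3T+\gamma\sqrt{\frac{3aN\log T}{2T}}\right)\frac{\theta_2}2.\tag{9}$$

**Remark 2:** For $a\ge2$ this is [1, Theorem 2] with $B$ repaired. For every $a$ it improves [2, Theorem 2], which has $\gamma=4$. Parts A–D of Appendix B already prove the theorem of [2] for all $a$, and (9) for $a\ge3$. Part E only lowers the constant for $a\le2$.

## VI. Counterexamples

### A. The Factor $\gamma=1$ Fails for $a=1$

Take $N=80$ and $T=880$. All nodes are accessible, and each slot has one task with $W=L=w_{\max}=l_{\max}=1$. Rates are deterministic, with $\phi_0=\delta$ for a small $\delta>0$. Every fog node has $\phi_n=\phi_{\max}=1$, $\rho_n=\rho_{\max}=\delta$, $\kappa_n=0$ and $\eta_n=1$. Let $\kappa_0=2$ and let all budgets be $3$. Every policy is feasible, so $D^*=\delta$.

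For $1\le t<880$, some fog node has
$$h_n(t)\le\lfloor t/80\rfloor\le\tfrac32\log t.$$
Indeed, $t/80\le\frac32\log t$ holds at $t=80$ and $t=800$, hence between them by concavity, and the floor is $0$ or $10$ for the remaining $t$.

Both estimates of that node vanish, so its price is $Q_0(t)\ge1$. The local price is at least $2Q_0(t)$. LAGO therefore offloads in all these slots, and $R(880)\ge879/880>0.99$. But as $\delta\to0$ and $V\to\infty$, the right side of (9) with $\gamma=1$ tends to
$$\frac3{880}+\sqrt{\frac{243\log880}{1760}}<0.98.$$

### B. The Printed Drift Constant Fails

The constant in [1] is
$$B'=\tfrac12\sum_nb_n^2+\tfrac12a\max\{\kappa_{\max}l_{\max},\eta_{\max}w_{\max}\}+\tfrac12Na\kappa_{\max}l_{\max}.$$
Fix any $a$, let $V=1/2$, and take one fog node that is always accessible. With probability $1/100$ a slot has one task, with $W=w_{\max}=1$ and $L=l_{\max}=\delta$. Otherwise it has none. Rates are deterministic, with $\phi_0=\rho_1=1$ and $\phi_1=1/2$. Let $\kappa_0=\eta_1=0$, $\kappa_1=\kappa_{\max}=1$, $\eta_{\max}=b_0=\delta$ and $b_1=1/50$. Offloading every task is feasible.

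After LAGO offloads, $Q_1>1/2$ for the next 25 slots, while the local price is at most $1/2$. Each offload thus forces $1/4$ of a task, in expectation, to be processed locally. Local tasks therefore have long-run rate at least $1/500$, and $\liminf_TR(T)\ge(1/2-\delta)/500$. Since $B'/V\to1/2500$ as $\delta\to0$, inequality (9) fails with $B'$ in place of $B$.

## VII. Conclusion

The guarantees of LAGO follow from a drift bound for the estimated latency, one inequality for sample means, and a count of the tasks with a large confidence radius. This recovers the learning constants stated in [1] for every $a_{\max}$ for which they hold. We do not determine the best factor for $a_{\max}=1$, which lies in $(1,2]$.

## Appendix A: Proof of Theorem 1

We evaluate a stationary policy $\pi$ on the states seen by LAGO, without letting it affect the system. Let $\hat D(t)$ and $\hat D^\pi(t)$ be (1) for the two assignments, with LAGO's estimates in place of the true means. True and estimated latencies all lie in $[0,(\theta_1+\theta_2)/2]$. Put $\Phi(t)=\frac12\sum_nQ_n(t)^2$.

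**Lemma 1:** *If $\epsilon\ge0$ and $\mathbb E[E_n^\pi(0)]\le b_n-\epsilon$ for all $n$, then*
$$\mathbb E[\Phi(T)]+\epsilon\sum_{t<T}\sum_n\mathbb E[Q_n(t)]+V\sum_{t<T}\mathbb E[\hat D(t)-\hat D^\pi(t)]\le BT.$$

*Proof:* Omit the argument $t$ on the right of the next two inequalities. Squaring (5) gives
$$Q_n(t+1)^2\le Q_n^2+b_n^2+E_n^2+2Q_n(E_n-b_n).$$
We have $E_0\le a\max\{\kappa_{\max}w_{\max},\eta_{\max}l_{\max}\}$ and $\sum_{n\ge1}E_n\le a\kappa_{\max}w_{\max}$, so $\frac12\sum_n(b_n^2+E_n^2)\le B$. The prices (6) of the chosen nodes add up to $\sum_nQ_nE_n+V\hat D$, and LAGO minimizes this sum. Hence
$$\Phi(t+1)-\Phi(t)+V\hat D(t)\le B+\sum_nQ_n(E_n^\pi-b_n)+V\hat D^\pi.$$
Take expectations, using the independence of $E_n^\pi(t)$ and $Q_n(t)$, and sum over $t<T$. ∎

If $\boldsymbol b$ is interior, some policy meets the budgets $b_n-2\epsilon$ for some $\epsilon>0$. For a large $T_0$, its expected average energy over the first $T_0$ slots is at most $b_n-\epsilon$ at every node. Define $\pi$ by drawing $\tau$ uniformly from $\{0,\dots,T_0-1\}$, simulating $\tau$ slots of that policy independently, and presenting the real state as the next one. This $\pi$ is stationary and satisfies the hypothesis of Lemma 1.

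Since $\hat D-\hat D^\pi\ge-(\theta_1+\theta_2)/2$, the lemma gives (8) and $\mathbb E[\Phi(T)]=O(T)$. Thus $\mathbb E[Q_n(T)]=O(\sqrt T)$. By (5), $\sum_{t<T}E_n(t)\le Tb_n+Q_n(T)$, and (2) follows. ∎

## Appendix B: Proof of Theorem 2

### A. Reduction to Estimation Errors

For $T\le12$, both parentheses in (9) are at least $3/T+\sqrt{3\log T/T}\ge1$. (This is clear for $T\le3$, and afterwards the expression decreases to a value above $1.03$ at $T=12$.) Since $R(T)\le(\theta_1+\theta_2)/2$, we may assume $T\ge13$. Then $c\triangleq c_T>1.96$.

Fix a stationary $\pi$ that meets the budgets. Lemma 1 with $\epsilon=0$ gives
$$\sum_{t<T}\mathbb E[D(t)-D^\pi(t)]\le\frac{BT}V+\sum_{t<T}\mathbb E[D(t)-\hat D(t)]+\sum_{t<T}\mathbb E[\hat D^\pi(t)-D^\pi(t)].\tag{10}$$
The last two sums split into a processing part and a transmission part. We treat both with the following notation, in which means, estimates and weights lie in $[0,1]$.

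| Part | Nodes | Number $K$ | Mean $\mu_n$ | Estimate $u_n(t)$ | Task weight $\omega$ |
|---|---|---|---|---|---|
| Processing | all | $N+1$ | $\phi_n/\phi_{\max}$ | $\hat\phi_n(t)/\phi_{\max}$ | $W_i(t)/w_{\max}$ |
| Transmission | fog | $N$ | $\rho_n/\rho_{\max}$ | $\hat\rho_n(t)/\rho_{\max}$ | $L_i(t)/l_{\max}$ |

Define
$$U=\mathbb E\sum_{\text{LAGO}}\omega\,(\mu_n-u_n(t)),\qquad U^\pi=\mathbb E\sum_{\pi}\omega\,(u_n(t)-\mu_n).$$
Each sum runs over the at most $aT$ tasks that the indicated policy assigns to the $K$ nodes before slot $T$. Here $t$ is the slot of the task and $n$ is its node. With $M=c\sqrt{aKT}$, it suffices to prove
$$U^\pi\le3a,\qquad U\le\max\{a,2\}\,M.\tag{11}$$
Indeed, multiplying these bounds by $w_{\max}\phi_{\max}$ or $l_{\max}\rho_{\max}$, substituting in (10), and optimizing over $\pi$ gives (9).

Let $Z_{n,k}$ be $\mu_n$ minus the average of the first $k$ normalized samples of node $n$. If $h=h_n(t)\ge1$, then $u_n(t)=[\mu_n-Z_{n,h}-c_t/\sqrt h]^+$ and $\mu_n-Z_{n,h}\le1$. Therefore
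$$u_n(t)-\mu_n\le[-Z_{n,h}-c_t/\sqrt h]^+,\qquad \mu_n-u_n(t)\le Z_{n,h}+\min\{1,c_t/\sqrt h\}.\tag{12}$$
If $h=0$, the first difference is at most $0$, and the second inequality holds with $Z_{n,0}=0$ and the minimum read as $1$.

### B. An Inequality for Sample Means

**Lemma 2:** *For $r\ge0$, $\lambda>0$ and either sign,*
$$\sum_{k\ge1}\mathbb E\big[\pm Z_{n,k}-r/\sqrt k-\lambda\big]^+\le\frac{e^{-2r^2}}{4\lambda}.$$
Here and below, $\mathbb E[\,\cdot\,]^+$ denotes the expectation of the positive part.

*Proof:* Hoeffding's lemma [11] states that $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/8}$ for $Y\in[0,1]$ and real $s$. By independence, $z=\pm\sqrt kZ_{n,k}$ satisfies $\mathbb Ee^{sz}\le e^{s^2/8}$. Apply $[y]^+\le e^{sy-1}/s$ with $s=\sqrt8+4r$, for which $s^2/8-sr-1=-2r^2$. For $x\ge0$ this gives
$$\mathbb E[z-r-x]^+\le e^{-2r^2-\sqrt8\,x}/\sqrt8.\tag{13}$$
Take $x=\lambda\sqrt k$, divide by $\sqrt k$, and bound the sum using $\int_0^\infty e^{-\lambda\sqrt{8k}}(8k)^{-1/2}dk=1/(4\lambda)$. ∎

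### C. Upper Bound of $U^\pi$

Let $t\ge1$. Whatever the value of $h_n(t)$, (12) gives
$$[u_n(t)-\mu_n]^+\le\lambda+\sum_{k\ge1}[-Z_{n,k}-c_t/\sqrt k-\lambda]^+.$$
By Lemma 2 the expectation is at most $\lambda+t^{-3}/(4\lambda)$, which equals $t^{-3/2}$ for $\lambda=t^{-3/2}/2$. The tasks and the choices of $\pi$ in slot $t$ are independent of these estimates, and slot $0$ contributes at most $0$. Hence $U^\pi\le a\sum_{t\ge1}t^{-3/2}\le3a$.

### D. Upper Bound of $U$

Since $U\le aT$, we may assume $M<T$. By (12), a task contributes at most $[Z_{n,h}]^++\min\{1,c/\sqrt h\}$, where $h=h_n(t)$.

*The sampling errors.* A pair $(n,h)$ occurs for at most $a$ tasks, because the count increases after any slot in which node $n$ is used. Lemma 2 with $r=0$ and $\lambda=\frac12\sqrt{K/T}$ bounds the expected sum of the first terms by
$$aT\lambda+a\sum_n\sum_{k\ge1}\mathbb E[Z_{n,k}-\lambda]^+\le aT\lambda+\frac{aK}{4\lambda}=a\sqrt{KT}.$$

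*The radii.* The $j$th task of a node has $h\ge j-a$. So for $0<x<1$, the second term exceeds $x$ for at most $K(a+c^2/x^2)$ tasks. With $\lambda=M/(aT)<1$, the sum of the second terms is at most
$$aT\lambda+K\int_\lambda^1\Big(a+\frac{c^2}{x^2}\Big)dx\le2M+K(a-c^2).$$

Adding the two bounds and using $c^2>3$ gives
$$U\le\big(2+\sqrt{a/3}\big)M+K(a-3).$$
For $a\le3$ this is at most $3M$. For $a\ge3$ we have $K=M^2/(ac^2T)\le M/9$, so $U\le\big(2+\frac a3+\frac{a-3}9\big)M\le aM$. This proves (9) for $a\ge3$, and proves it with $\gamma=3/a$ for $a\le2$.

### E. The Constant for $a\le2$

It remains to lower $3M$ to $2M$. We use the same threshold argument, now also using that $Z_{n,k}$ has mean zero and that $c_t<c$ for $t<T$. Put
$$m=\frac{aT}K,\qquad d_t=\frac{c^2+c_t^2}{2c}.$$
Then $M=cK\sqrt m$, and $M<T$ gives $\sqrt m>c$. Also $\max\{c_t,c/2\}\le d_t\le c$.

Give a task in slot $t$ the threshold $d_t/\sqrt m$. Stirling's bound $T!\le e\sqrt T(T/e)^T$ implies $(T-1)!\le(T/e)^T$ for $T\ge13$. Hence $\sum_{t<T}c_t^2\le T(c^2-\frac32)$, and the thresholds total at most
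$$K\sqrt m\Big(c-\frac3{4c}\Big).\tag{14}$$
Fix a node $n$. Let $\xi_j=\omega\,(\mu_n-u_n(t)-d_t/\sqrt m)$ for its $j$th task, with $\omega=\xi_j=0$ if there is no such task before slot $T$. The first $a+1$ terms sum to at most $(a+1)\big(1-\frac c{2\sqrt m}\big)\le3-c/\sqrt m$.

Now let $j=k+a$ with $k\ge2$, and write $S_j=jZ_{n,j}$. The task has $k\le h<j$, so (12) gives
$$\xi_j\le\omega\Big(\frac{S_h}h+\frac{d_t}{\sqrt k}-\frac{d_t}{\sqrt m}\Big).$$
Samples $h+1,\dots,j$ are unseen when the task is assigned, so $\mathbb E[\omega S_h/h]=\mathbb E[\omega S_j/h]$. Moreover,
$$\Big|\frac1h-\frac1{\sqrt{jk}}\Big|\le\frac{\sqrt j-\sqrt k}{k\sqrt j}\le\frac{k^{-3/2}}{\sqrt j},\qquad\mathbb E|S_j|\le\frac{\sqrt j}2.$$
Let $\psi(y)=c(1-y)$ for $y\le1$ and $\psi(y)=c(1-y)/2$ for $y>1$, so that $d_t(1-y)\le\psi(y)$. With $z=S_j/\sqrt j$ we obtain
$$\mathbb E[\xi_j]\le\tfrac12k^{-3/2}+k^{-1/2}\,\mathbb E\big[z+\psi(\sqrt{k/m})\big]^+.\tag{15}$$

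For every real $x$,
$$\mathbb E[z+x]^+\le g(x)\triangleq[x]^++e^{-\sqrt8|x|}/\sqrt8.$$
For $x\le0$ this is (13) with $r=0$. For $x>0$ it follows from (13), the identity $[z+x]^+=z+x+[-z-x]^+$, and $\mathbb Ez=0$. Since $g$ increases and $\psi$ decreases, the last terms of (15) sum over $k\ge2$ to at most
$$2\sqrt m\int_{1/\sqrt m}^\infty g(\psi(y))\,dy\le2\sqrt m\left(\frac c2\Big(1-\frac1{\sqrt m}\Big)^2+\frac1{8c}+\frac1{4c}\right)=\sqrt m\Big(c+\frac3{4c}\Big)-2c+\frac c{\sqrt m}.$$
Finally, $\frac12\sum_{k\ge2}k^{-3/2}\le\frac12(2^{-3/2}+\sqrt2)<0.9$. Including the first $a+1$ tasks and using $c>1.96$,
$$\sum_j\mathbb E[\xi_j]\le\sqrt m\Big(c+\frac3{4c}\Big)+3.9-2c\le\sqrt m\Big(c+\frac3{4c}\Big).$$
Summing over the $K$ nodes and adding (14) gives $U\le2cK\sqrt m=2M$. This completes (11) and the proof of Theorem 2. ∎
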